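# Blind Identification of Graph Filters on a Fixed Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal observed on a network is often a sparse input that has been diffused by an unknown graph filter. This paper shows that the input and the filter can both be recovered exactly from one such signal. The guarantee of Segarra, Mateos, Marques and Ribeiro replaces the graph Fourier matrix by a randomly resampled one, and needs the number of nodes $N$ to exceed $LS$, the filter length times the sparsity. We analyze the true output on a fixed undirected graph whose eigenvectors satisfy two deterministic conditions. For every filter and a random sparse input of bounded dynamic range, it suffices that $N$ exceed $S+L\sqrt S$, up to coherence and logarithmic factors. The method locates the sources by a spectral step and then solves a nuclear-norm program without lifting. On Erdős–Rényi graphs it handles nearly linear sparsity together with filter lengths close to $\sqrt N$.

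## I. Introduction

Many signals on networks arise when a few nodes inject values that then spread along the edges. The spreading is commonly described by a graph filter, a polynomial $h(\mathbf S)$ with $L$ coefficients in a matrix $\mathbf S$ that encodes the graph. Blind identification asks for $h$ and the $S$-sparse input $x\in\mathbb R^N$, given only $y=h(\mathbf S)x$.

Segarra, Mateos, Marques and Ribeiro [1, Th. 1] proved that $\ell_1$ minimization recovers the lifted matrix $xh^T$ with probability $1-N^{1-\alpha}$. Their hypothesis forces $N\ge 57\alpha\mu LS\log^2N$, where $\mu$ is the coherence of the eigenvectors. Moreover, their theorem concerns surrogate data, in which the rows of the graph Fourier matrix are redrawn independently with replacement.

Both restrictions are real limits of that program. A unique $\ell_1$ minimizer under $N$ real equations has at most $N$ nonzero entries. On the directed cycle without resampling, $x=e_1$ and $h=(1,1)^T$ give the same output and the same objective as $x=e_1+e_2$ and $h=(1,0)^T$.

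**Contributions.** Theorem 1 removes the resampling and replaces the rate $LS$ by $S+L\sqrt S$. It holds for every nonzero filter, invertible or not, and does not involve the conditioning or coherence of the Vandermonde matrix of the eigenvalues. The input is random; Remark 1 shows that some restriction on it is necessary once $LS>N$. Corollary 1 verifies the hypotheses for Erdős–Rényi graphs. For comparison under identical assumptions, Proposition 2 also improves the rate in the resampled model.

**Envisioned applications.** The setting is source localization from a single snapshot of a diffusion with unknown dynamics. In such problems the network is given, so a guarantee must apply to that network.

**Relation to prior work.** Lifted $\ell_1$ and $\ell_{2,1}$ programs have guarantees at the product rate for random dictionaries [2]–[4]. Additive rates are known for inputs in a known random subspace [5], and for Gaussian dictionaries under further conditions on the signals [6]. The closest result on a fixed graph is that of Ye and Mateos [7]. It uses multiple outputs and an invertible filter whose response is close to a known reference. The single-output results in [8], [9] concern convolution in time.

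Several ingredients below are borrowed. The weights come from Forster's theorem [10]. The rank condition is related to the Loewner matrices of rational interpolation [11] and is relaxed as in [12]. The spectral step adapts the fourth-order method of Cardoso [13] and its use for planted sparse vectors [14], [15]. The rounding iteration resembles the truncated power method [16], and Lemma 2 uses standard decoupling arguments [17].

**Paper outline and notation.** Section II defines the graph parameters and Section III gives the algorithm. Section IV states the main result, Section V treats random graph models, and Section VI concludes. The main proof is in the Appendix.

*Notation:* $\circ$ is the entrywise product, $D_f=\mathrm{diag}(f)$, and $1_E$ is the indicator vector of $E$. The norm $\|\cdot\|$ is Euclidean or spectral, $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|_*$ is the nuclear norm. The letter $C$ denotes absolute constants.

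## II. Graph Signals, Filters and Spectral Parameters

**Frequency domain.** Let $\mathbf S=V\mathrm{diag}(\lambda)V^T$ be real and symmetric, with $V$ orthogonal and $\lambda_1<\dots<\lambda_N$. Write $\hat z=V^Tz$ and $v_j=V^Te_j$. The filter with response $f\in\mathbb R^N$ is $H_f=VD_fV^T$. With $\hat h_i=h(\lambda_i)$, the observation is $\hat y=\hat h\circ\hat x$. Let $\mathcal P_d\subset\mathbb R^N$ consist of the vectors $(p(\lambda_i))_i$ with $\deg p<d$.

**Graph parameters.** Define
$$\mu=N\max_{j,i}V_{ji}^2,\qquad \eta(k)=\max_{E}\max_{j,m}\Big|[H_{1_E}]_{jm}-\frac{|E|}{N}\delta_{jm}\Big|,\tag{1}$$
where $E$ ranges over unions of at most $k$ intervals in $\{1,\dots,N\}$. The number $\mu$ is $\rho_{\mathbf U}(1)$ in [1]. The number $\eta(k)$ is small when every ideal filter with $k$ pass-bands has a nearly constant diagonal and small off-diagonal entries.

## III. Blind Identification Without Lifting

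Fix an integer $Q$ and put $M=QL\le N$ and $\theta=S/N$. Let $\kappa$ bound the ratio between nonzero magnitudes in $x$.

### A. A Rank Condition on the Input

**Lemma 1.** *There is a positive vector $\omega$ such that $\omega\circ\mathcal P_M$ has an orthonormal basis $\Phi\in\mathbb R^{N\times M}$ whose rows all have squared norm $M/N$.*

*Proof.* Any $M$ of the vectors $a_i=(1,\lambda_i,\dots,\lambda_i^{M-1})^T$ are linearly independent. For such vectors, Forster's theorem [10] gives an invertible $B$ with $\sum_iBa_i(Ba_i)^T/\|Ba_i\|^2=(N/M)I$. Take $\omega_i=1/\|Ba_i\|$. ∎

Such weights are given by $\omega_i=e^{t_i/2}$, where $t$ minimizes the convex function $\log\det(\sum_ie^{t_i}a_ia_i^T)-\frac MN\sum_it_i$. Indeed, its gradient vanishes exactly when the row norms are equal.

Let $P$ be the orthogonal projector onto the known space $\omega\circ\hat y\circ\mathcal P_{M-L+1}$, and define the linear map
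$$\mathcal L(z)=(I-P)D_{\hat z}\Phi .$$

**Proposition 1.** *The matrix $\mathcal L(x)$ has rank at most $L-1$.*

*Proof.* The space $\mathcal R=\omega\circ\hat h\circ\mathcal P_{M-L+1}$ has codimension $L-1$ in the range of $\Phi$, and $D_{\hat x}$ maps it onto the range of $P$. ∎

### B. Algorithmic Approach

Split $\{1,\dots,N\}$ into $4M$ consecutive intervals $I_{1,1},\dots,I_{1,4},I_{2,1},\dots,I_{M,4}$ whose lengths differ by at most one. Call $I_k=\bigcup_aI_{k,a}$ the $k$th band. For $f\in\mathbb R^N$, let $A_a(f)$ be the $N\times M$ matrix with columns $\sqrt M\,V(1_{I_{k,a}}\circ f)$. Put $A(f)=\sum_aA_a(f)$ and
$$w(f,f')_j=\sum_{k}[A_3(f)]_{jk}[A_4(f')]_{jk},\qquad K(f)=\frac1NA_1(f)^TD_{w(f,f)}A_2(f).$$
Let $q(t)=\mathrm{sign}(t)\,1\{|t|>1/(2\kappa^2)\}$ act entrywise.

**Algorithm 1.**

1. Whiten the output: $u_i=\mathrm{sign}(\hat y_i)\sqrt{NP_{ii}/M}$.
2. Compute a leading unit left singular vector $\tilde c$ of $K(u)$.
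3. Set $s^{(0)}=q(\sqrt\theta A(u)\tilde c)$. Iterate $s^{(t+1)}=q(N^{-1}A(u)A(u)^Ts^{(t)})$ for $\lceil\log_2N\rceil+1$ steps, and call the result $\tilde s$.
4. Let $\tilde x$ solve
$$\min_z\ \|\mathcal L(z)\|_*\quad\text{s. to}\quad \mathrm{supp}(z)\subseteq\mathrm{supp}(\tilde s),\ \ \tilde s^Tz=1.\tag{2}$$
Then solve the linear system $\tilde h(\mathbf S)\tilde x=y$ for $\tilde h$.

Step 1 removes the magnitude of the response at most frequencies, and Step 2 estimates its sign on each band. Step 3 finds the signed support of $x$, and Step 4 finds the amplitudes. Apart from linear algebra, the work consists of two convex programs of polynomial size.

## IV. Exact Recovery on a Fixed Graph

### A. Assumptions and Scope of the Analysis

**(A1)** The shift $\mathbf S$ is real and symmetric, with distinct eigenvalues.

**(A2)** The entries of $x$ are i.i.d. and symmetric. Each is nonzero with probability $S/N$, and the nonzero magnitudes lie in $[a,\kappa a]$ for some $a>0$.

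The algorithm knows $L$, $S$ and $\kappa$, but not the amplitude distribution. As in [1, Th. 1], the data are noiseless and computations are exact.

**Remark 1 (A restriction on the input is necessary).** If $\hat x$ has fewer than $L$ nonzero entries, adding to $h$ a polynomial that vanishes at those frequencies leaves $y$ unchanged. For Walsh–Hadamard eigenvectors, the indicator of a subgroup of size $S$ has only $N/S$ nonzero frequencies. So even when $\mu=1$, recovery of all $S$-sparse inputs and their filters can be impossible for $LS>N$.

### B. Main Result

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Assume (A1), (A2) and $N\ge8$. Suppose that an integer $Q\ge(\mu\kappa\log N)^{C_0}$ satisfies*
$$S\ge Q,\qquad QS+Q^2L\sqrt S\le N,\qquad \eta(QL)\le 1/Q.\tag{3}$$
*Then for every fixed nonzero $h\in\mathbb R^L$, with probability at least $1-N^{-10}$, Algorithm 1 applied to $y=h(\mathbf S)x$ returns $\tilde x\tilde h^T=xh^T$.*

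*Proof.* See the Appendix. ∎

The theorem differs from [1, Th. 1] in three ways. First, $y$ is the actual output of the filter, and only the input is random. Second, $LS$ may be as large as $N^{3/2}$ up to powers of $Q$. For $L\le\sqrt S$, the size condition holds once $N\ge2Q^2S$, which is optimal up to the factor $2Q^2$. Third, the eigenvalues enter only through their order, so the parameter $\rho_{\boldsymbol\Psi}$ of [1] disappears.

The exponent $C_0$ is not optimized, so the gain is asymptotic. Directed graphs are not covered, and the condition on $\eta$ excludes adjacency matrices of bounded degree.

## V. Random Graph Models

**Erdős–Rényi graphs.** Most of the experiments in [1] use this model, which the theorem there does not cover.

**Corollary 1.** *Fix $\tau\in(0,1)$ and $\kappa\ge1$. Let $\mathbf S$ be the adjacency matrix of $G(N,p)$, with $N^{-1+\tau}\le p\le1/2$. With probability $1-o(1)$ over the graph, Theorem 1 applies to all $L,S$ with*
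$$S\ge N^\tau,\qquad S+L\sqrt S\le N^{1-\tau}.$$

*Proof.* Divide $\mathbf S$ by $\sqrt{Np(1-p)}$. With probability $1-o(1)$ the spectrum is simple [18, Th. 2.2] and the following facts hold [19, Ths. 2.9, 2.13, 2.16 and Rem. 2.4]. We have $\mu=N^{o(1)}$, and all eigenvalues but one lie in $[-5/2,5/2]$. For $t=N^{-1+\tau/2}$ and all $|a|\le3$,
$$\max_{j,m}\big|[(\mathbf S-a-\mathrm it)^{-1}]_{jm}-\delta_{jm}m_{sc}(a+\mathrm it)\big|\le N^{-\tau/4+o(1)},$$
where $m_{sc}$ is the Stieltjes transform of the semicircle law.

Let $\varrho$ be the signed measure with mass $V_{ji}V_{mi}-\delta_{jm}/N$ at $\lambda_i$. Taking imaginary parts shows that its Poisson smoothing at scale $t$ is at most $N^{-\tau/4+o(1)}$ in magnitude on $[-3,3]$. The diagonal estimates show that $|\varrho|$ gives mass $O(t)$ to every interval of length $t$; the outlier has mass at most $\mu/N$.

Smoothing changes the indicator of an interval $J$ by at most $Ct/(t+\mathrm{dist}(\cdot,\partial J))$. Hence $|\varrho(J)|\le N^{-\tau/4+o(1)}|J|+Ct\log N$ for $J\subset[-3,3]$. Summing over disjoint intervals gives
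$$\eta(k)\le N^{-\tau/4+o(1)}+Ckt\log N.$$
Thus $Q=\lceil N^{\tau/10}\rceil$ satisfies all hypotheses for large $N$. ∎

**Sampling without replacement.** Match any eigenbasis to any distinct real eigenvalues uniformly at random. This version of the model in [1] produces an actual shift operator. Hoeffding's inequality on each interval, followed by Cauchy–Schwarz, gives $\eta(k)\le C\mu\sqrt{k\log N/N}$ with probability $1-N^{-10}$. So (3) holds whenever $S\ge Q$ and $Q^4(S+L\sqrt S)\le N$.

**Sampling with replacement.** In the model of [1], repeated rows reveal the filter directly.

**Proposition 2.** *Let $\mathbf S$ be normal with distinct eigenvalues. Scale its Fourier matrix $U$ so that $U^HU=NI$, and put $\mu=\max|U_{ij}|^2$. Suppose $\hat y_i=h(\lambda_i)\tilde u_i^Tx$, where the known rows $\tilde u_i^T$ are drawn independently and uniformly from $U$. Fix any $h\ne0$ and any $S$-sparse $x\neq0$, and let $\varphi$ be the fraction of nonzero entries of $Ux$. Then $\varphi\ge1/(\mu S)$. If $0<\epsilon\le1/2$ and*
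$$N\ge C\big(L/\varphi+\mu S\log N\log(1/\epsilon)\big),$$
*a linear system followed by basis pursuit recovers $xh^T$ with probability $1-\epsilon$.*

*Proof.* The bound on $\varphi$ follows from $\|Ux\|^2=N\|x\|^2$ and $\|Ux\|_\infty^2\le\mu S\|x\|^2$.

Whenever $\tilde u_i=\tilde u_{i'}$, impose $\hat y_ip(\lambda_{i'})=\hat y_{i'}p(\lambda_i)$ on polynomials $p$ of degree less than $L$. The polynomial $h$ is a solution. Split $J=\{i:h(\lambda_i)\ne0\}$, which has at least $N/2$ elements, into halves $J_1,J_2$. Call a row useful if its product with $x$ is nonzero. Until half the useful rows have appeared, each draw gives a new one with probability at least $\varphi/2$. By Chernoff's bound, except with probability $e^{-\varphi N/C}$, the draws in $J_1$ contain $\varphi N/20$ distinct useful rows. Fix one index for each.

Reveal the draws in $J_2$ in turn. Suppose the equations so far have a solution $p$ not proportional to $h$. The function $p/h$ takes each value at most $L-1$ times on these eigenvalues. So with probability at least $(\varphi N/20-L)/N\ge\varphi/40$, the next draw gives an equation that $p$ violates. At most $L-1$ drops in dimension are needed, and Chernoff's bound supplies them except with probability $e^{-\varphi N/C}$.

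Now $h$ is known up to scale, and division gives $|J|$ independent samples of $Ux$. Basis pursuit recovers a fixed $S$-sparse vector from $C\mu S\log N\log(2/\epsilon)$ such samples with probability $1-\epsilon/2$ [20, Th. 12.20]. ∎

## VI. Conclusions

One output determines a graph filter and its random sparse input at the rate $S+L\sqrt S$, on any fixed undirected graph satisfying (A1) and (3). Three questions remain open here: the additive rate $S+L$ for long filters, amplitudes that are not bounded away from zero, and stability to noise.

## Appendix: Proof of Theorem 1

**Preliminary definitions and notation.** Put $\beta=1/Q$, $s=\mathrm{sign}(x)$ and $\Omega=\mathrm{supp}(x)$. Let $\Pi_\Omega$ be the coordinate projector onto $\Omega$, and let $V_I$ consist of the columns of $V$ indexed by $I$.

Rescale so that $\mathbb Ex_j^2=1$. The nonzero magnitudes then lie in $[1/(\kappa\sqrt\theta),\kappa/\sqrt\theta]\subset[1,\infty)$, and $\gamma:=\mathbb Ex_j^4-3$ lies in $[1/(2\theta),\kappa^2/\theta]$. Define
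$$\varepsilon^2=M/N+1/S,\qquad\sigma^2=N\varepsilon^2=M+1/\theta,\qquad\Gamma=\sigma^2/M.$$
Condition (3) gives
$$\theta\le\beta,\qquad\varepsilon^2\le2\beta,\qquad\varepsilon\sigma\sqrt\theta=\sqrt S\,\varepsilon^2\le2\sqrt\beta.\tag{4}$$
Also $|I_k|\le2N/M$. The columns of $A_a(f)$ are orthogonal, so $\|A_a(f)\|\le\sqrt{2N}\|f\|_\infty$. The same holds for $A(f)$.

Write $X\lesssim b$ if $|X|\le(\mu\kappa\log N)^Cb$. For random $X$, write $X\prec b$ if $\|X\|_{L_p}\le(\mu\kappa p)^Cb$ for all $p\ge\log N$. The exponents $C$ never depend on $C_0$. Thus, by the choice of $C_0$, any quantity $\lesssim\beta^{1/4}$ is smaller than any prescribed negative power of $\mu\kappa\log N$.

The relation $\prec$ is preserved under sums, products and maxima of polynomially many variables. By Markov's inequality, $X\prec b$ implies $X\lesssim b$ with probability $1-N^{-20}$. Pointwise estimates below hold on the intersection of these $O(N^3)$ events with the event of Lemma 6. This intersection has probability at least $1-N^{-10}$.

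We use the matrix Bernstein and Khintchine inequalities [21, Ths. 1.5, 1.6], often conditionally. For independent centered matrices of dimensions at most $N^2$ with $\|X_m\|\le b$,
$$\Big\|\sum X_m\Big\|\prec\Big\|\sum\mathbb EX_mX_m^T\Big\|^{1/2}+\Big\|\sum\mathbb EX_m^TX_m\Big\|^{1/2}+b.\tag{5}$$
The term $b$ can be omitted for Rademacher series. In particular, for fixed $B_m\succeq0$,
$$\Big\|\sum x_m^2B_m\Big\|\prec\Big\|\sum B_m\Big\|+\theta^{-1}\max_m\|B_m\|.\tag{6}$$
These two bounds give
$$\|\hat x\|_\infty\prec1,\qquad \|x\|^2/N-1\prec S^{-1/2},\qquad\max_k\|D_xV_{I_k}\|^2\prec\Gamma.\tag{7}$$
Let $0\preceq\Pi\preceq I$ be fixed, with diagonal entries at most $M/N$. Since $\sum_mD_{v_m}\Pi D_{v_m}$ is the diagonal part of $\Pi$, (6) also gives
$$\Big\|\sum_mx_m^2D_{v_m}\Pi D_{v_m}\Big\|\prec\varepsilon^2.\tag{8}$$
Finally, sorting the entries of $f$ and applying Cauchy–Schwarz gives
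$$\int_0^\infty|\{i:|f_i|>t\}|^{1/2}dt\le\sqrt{1+\log N}\,\|f\|.\tag{9}$$

**Decoupling.** Let $T$ be a $d$-linear map from $\mathbb R^N$ into a normed space, with $d\in\{2,4\}$. Define
$$T[x]=\sum_{m_1,\dots,m_d}T(e_{m_1},\dots,e_{m_d})\prod_j\mathrm{He}_{n_j}(x_j),$$
where $n_j$ counts the indices equal to $j$ and $\mathrm{He}_n$ is the monic Hermite polynomial. A *trace* of $T$ is obtained by putting $e_m$ in two slots and summing over $m$.

By Wick's formula, $T[x]$ equals $T(x,\dots,x)$, minus all single traces evaluated at $x$, plus the three double traces when $d=4$. The mean of $T[x]$ is zero for $d=2$, and is $\gamma\sum_mT(e_m,e_m,e_m,e_m)$ for $d=4$.

Given a partition $\pi$ of the slots, take an independent copy $x^\ell$ of $x$ for each block $\ell$. Take independent Rademacher vectors $\zeta^1,\dots,\zeta^d$, and put $z^a=\zeta^a\circ|x^\ell|$ for $a\in\ell$. Each $z^a$ has the law of $x$. Let $T_\pi$ be the part of the expansion of $T(z^1,\dots,z^d)$ in which slots of the same block carry equal indices.

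**Lemma 2.** *For $p\ge1$,*
$$\|T[x]-\mathbb ET[x]\|_{L_p}\le C\sum_\pi\|T_\pi\|_{L_p},\qquad\|T_\pi\|_{L_p}\le\|T(z^1,\dots,z^d)\|_{L_p}.$$
*If $d=4$ and slots 1 and 2 share a block, then also $\|T_\pi\|_{L_p}\le\|\sum_mz^1_mz^2_mT(e_m,e_m,z^3,z^4)\|_{L_p}$.*

*Proof.* Group the terms of $T[x]-\mathbb ET[x]$ by the partition recording which indices coincide. The group of $\pi$ is a sum over distinct indices $(j_\ell)$, with centered factors $\mathrm{He}_{|\ell|}(x_{j_\ell})-\mathbb E\,\mathrm{He}_{|\ell|}(x_{j_\ell})$.

Color the nodes independently and uniformly by the blocks. The group equals $|\pi|^{|\pi|}$ times the average, over colorings, of the sum in which each $j_\ell$ has color $\ell$. For a fixed coloring, different blocks use disjoint coordinates, so block $\ell$ may use $x^\ell$ in place of $x$.

Symmetrize one block at a time, and apply the contraction principle [22, Ch. 4] with $|\mathrm{He}_n(x_j)-\mathrm{He}_n(0)|\le7|x_j|^n$. At the cost of a constant, this removes the color restrictions and replaces the factors by $|x^\ell_j|^{|\ell|}$ times independent signs. The result has the law of $T_\pi$.

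Given the magnitudes, $T_\pi$ is the conditional expectation of $T(z^1,\dots,z^d)$ with respect to the entrywise products $\prod_{a\in\ell}\zeta^a$. Jensen's inequality gives the second claim. Conditioning first on $\zeta^1\circ\zeta^2,\zeta^3,\zeta^4$ gives the third. ∎

**Analysis of the whitening step.** Let $R$ be an orthonormal basis of $\mathcal R$. Its rows are $r_i=\omega_i\hat h_i\mathbf p(\lambda_i)$, where the entries of $\mathbf p$ form a basis of the polynomials of degree at most $M-L$. In particular, $\mathbf p$ never vanishes. Define
$$\bar r_i=\mathbf p(\lambda_i)/\|\mathbf p(\lambda_i)\|,\qquad g_i=\mathrm{sign}(\hat h_i)\sqrt{N/M}\,\|r_i\|,$$
$$u^0=g\circ\hat x,\qquad\Delta=R^T(D_{\hat x}^2-I)R.$$
The vector $g$ is deterministic. Since $\mathcal R$ has codimension $L-1$ in the range of $\Phi$,
$$|g_i|\le1,\qquad\sum_i(1-|g_i|)\le\sum_i(1-g_i^2)\le\beta N.\tag{10}$$
Call a vector *tame* if it is monotone on each of at most $8M$ intervals partitioning $\{1,\dots,N\}$.

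**Lemma 3.** *We have $\|\Delta\|\prec\varepsilon$ and $u=u^0+\xi\circ u^0$, where $\xi$ is tame and $\|\xi\|_\infty\lesssim\varepsilon$. With $\xi'_i=-\frac12\bar r_i^T\Delta\bar r_i$, the difference $\xi-\xi'$ is a sum of two tame vectors with entries $\lesssim\varepsilon^2$. Simultaneously for all tame $f$,*
$$\text{every row of }A_a(f\circ u^0)\text{ has norm}\lesssim\sigma\|f\|_\infty.\tag{11}$$

*Proof.* We have $\Delta=T[x]$ for $T(z,z')=R^TD_{\hat z\circ\hat z'}R$. As a series in $\zeta^1$, the matrix $T(z^1,z^2)$ has variance at most $\|\hat z^2\|_\infty^2\|\sum_m(z^1_m)^2D_{v_m}RR^TD_{v_m}\|$. By (5), (7) and (8),
$$\|R^TD_{\hat z^1\circ\hat z^2}R\|\prec\varepsilon.\tag{12}$$
Lemma 2 gives $\|\Delta\|\prec\varepsilon$.

Next, $P=D_{\hat x}R(I+\Delta)^{-1}R^TD_{\hat x}$. Hence $\xi_i=\sqrt{1+t_i}-1$, where $t_i=\bar r_i^T((I+\Delta)^{-1}-I)\bar r_i$, and
$$\xi_i-\xi_i'=(\sqrt{1+t_i}-1-t_i/2)+\tfrac12\bar r_i^T\Delta^2(I+\Delta)^{-1}\bar r_i.$$
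For any $X$, the values $\bar r_i^TX\bar r_i$ sample a rational function of degree below $2M$ with no real poles. Unless it is constant, this function has fewer than $4M$ critical points and $2M$ zeros. The function $\sqrt{1+t}-1-t/2$ is monotone on each side of zero. This proves the claims about $\xi$.

For every node $j$ and interval $J$, (5) gives
$$\sum_{i\in J}V_{ji}u_i^0\prec\sqrt{|J|/N}+\theta^{-1/2}|J|/N.$$
Suppose band $k$ meets $n_k$ of the monotonicity intervals of $f$. Summation by parts on each of them, followed by Cauchy–Schwarz, gives
$$[A_a(f\circ u^0)]_{jk}\lesssim\|f\|_\infty\big(\sqrt{n_k}+(\theta M)^{-1/2}\big).$$
Since $\sum_kn_k\le9M$, (11) follows. ∎

**Analysis of the spectral step.** At most $L-1$ bands contain a root of $h$ in the convex hull of their eigenvalues. Put $\varsigma_k=1$ on those bands, and let $\varsigma_k$ be the sign of $h$ on the others. Set $c^*=\varsigma/\sqrt M$. By (10), $\sum_k\sum_{i\in I_k}|g_i-\varsigma_k|\le5\beta N$.

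Let $B_a^m=A_a(g\circ v_m)$, so that $\|B_a^m\|\le\sqrt{2\mu}$. Its $j$th row $b_a^{jm}$ has entries $\sqrt M\sum_{i\in I_{k,a}}g_iV_{ji}V_{mi}$, each at most $2\mu/\sqrt M$ in magnitude. Replace $g_i$ by $\varsigma_k$, and apply (1) separately to the intervals with positive and with negative discrepancy. This gives
$$\|b_a^{jm}-\tfrac14\delta_{jm}c^*\|_1\le\sqrt M\big(5\mu\beta+2\eta(M)+M/N\big)\lesssim\beta\sqrt M.\tag{13}$$
Together with the entrywise bound, it follows that $\|b_a^{jm}-\frac14\delta_{jm}c^*\|\lesssim\sqrt\beta$. Orthogonality of $V$ gives
$$\sum_mb_a^{jm}(b_{a'}^{jm})^T=0\quad(a\ne a'),\qquad\sum_mb_a^{jm}(b_a^{jm})^T\preceq2\mu I.\tag{14}$$

We need one bilinear estimate. Let $W$ be block diagonal with respect to the bands and independent of $\zeta^a,\zeta^{a'}$, where $a\ne a'$. Then
$$\|W\|_F\prec b\sqrt M\quad\Longrightarrow\quad(\hat z^a)^TW\hat z^{a'}\prec b\,\sigma/\sqrt\theta.\tag{15}$$
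Indeed, as a form in the two sign vectors, its coefficient matrix has Frobenius norm at most $\kappa\theta^{-1/2}\|W\|_F\max_k\|D_{z^{a'}}V_{I_k}\|$. Apply Khintchine's inequality twice and then (7).

For each $j$ we have $w(g\circ f,g\circ f')_j=f^TW^jf'$, where $W^j$ is block diagonal, has zero diagonal, and satisfies $\|W^j\|_F\le2\mu\sqrt M$. Therefore (15) and Lemma 2 give
$$\|w(g\circ\hat z^3,g\circ\hat z^4)\|_\infty\prec\sigma/\sqrt\theta,\qquad\|w(u^0,u^0)\|_\infty\prec\sigma/\sqrt\theta.\tag{16}$$

**Lemma 4.** $\|K(u^0)-\frac{\gamma}{256}c^*c^{*T}\|\prec\sqrt\beta/\theta$.

*Proof.* Write $w=w(g\circ\hat z^3,g\circ\hat z^4)$ and
$$T(z^1,\dots,z^4)=N^{-1}A_1(g\circ\hat z^1)^TD_wA_2(g\circ\hat z^2).$$
All traces vanish by (14), so $K(u^0)=T[x]$ and
$$\mathbb EK(u^0)=\frac\gamma N\sum_{m,j}\langle b_3^{jm},b_4^{jm}\rangle\,b_1^{jm}(b_2^{jm})^T.$$
Fix $m$. The term $j=m$ differs from $c^*c^{*T}/256$ by $\lesssim\sqrt\beta$. The other terms add up to $(B_1^m)^TDB_2^m$, with $D$ diagonal and $\|D\|\lesssim\beta$. So the mean has the required form.

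By Lemma 2 and (4), it remains to show $\|T_\pi\|\prec\varepsilon\sigma/\sqrt\theta$ for every $\pi$. There are three cases.

*(a) Slots 1 and 2 share a block.* It suffices to bound $N^{-1}\sum_mz_m^1z_m^2(B_1^m)^TD_wB_2^m$. Since $\sum_mx_m^4\prec N/\theta$, (5) and (16) bound this by $S^{-1/2}\sigma/\sqrt\theta$.

*(b) Slot 1 or slot 2 is a singleton.* By symmetry, take slot 1. Then $z^1$ is independent of $Y=D_wA_2(g\circ\hat z^2)$, and $\|Y\|\prec\sigma\sqrt{N/\theta}$. Apply (5) to
$$NT(z^1,\dots,z^4)=\sum_mz_m^1(B_1^m)^TY.$$
Each summand has norm $\lesssim\|Y\|/\sqrt\theta$. With $H_k=H_{g\circ1_{I_{k,1}}}$, the two variance matrices are
$$MY^T\Big(\sum_kH_k^2\Big)Y\preceq M\|Y\|^2I\qquad\text{and}\qquad M\,\mathrm{diag}\big(\|H_kY\|_F^2\big)_k.$$
As a series in $\zeta^2$ with the Frobenius norm, $H_kY$ has variance at most
$$M\max_l\|D_{z^2}V_{I_l}\|^2\,\|H_kD_w\|_F^2\prec\Gamma N\sigma^2/\theta.$$
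Hence $\|T(z^1,\dots,z^4)\|\prec N^{-1}\sigma^2\sqrt{N/\theta}=\varepsilon\sigma/\sqrt\theta$.

*(c) The partition is $\{13|24\}$ or $\{14|23\}$.* These are symmetric. In the first,
$$T_\pi=\frac1N\sum_mz_m^1z_m^3\sum_{m'}z_{m'}^2z_{m'}^4(B_1^m)^TD_{w^{mm'}}B_2^{m'},\qquad w_j^{mm'}=\langle b_3^{jm},b_4^{jm'}\rangle.$$
Here $\|w^{mm'}\|_\infty\le2\mu$, and (14) gives $\sum_{m'}\|w^{mm'}\|^2\le2\mu\|B_3^m\|_F^2\lesssim M$. By (5) and (6), each inner sum has norm $\prec\sigma/\sqrt\theta$. The outer sum is then bounded as in (a). ∎

**Lemma 5.** *We have $\|K(u)-K(u^0)\|\lesssim\sqrt\beta/\theta$. Consequently $\min_\pm\|\tilde c\mp c^*\|\lesssim\sqrt\beta$.*

*Proof.* Put $w^0=w(u^0,u^0)$. By Lemma 3, the vector $w(u,u)-w^0$ equals $w(\xi'\circ u^0,u^0)+w(u^0,\xi'\circ u^0)$, up to entries $\lesssim\varepsilon^2\sigma^2\le4\beta/\theta$. The two terms are handled identically, so consider the first.

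Let $\Theta_{il}=(\bar r_i^Tr_l)^2$. The rows of $\Theta$ sum to one and its entries are at most $M/N$. Also $-2\xi_i'=\sum_l\Theta_{il}(\hat x_l^2-1)$. Fix $j$ and define
$$T(z^1,\dots,z^4)=\sum_{i,i',l}W^j_{ii'}\Theta_{il}\,\hat z^1_l\hat z^2_l\hat z^3_i\hat z^4_{i'}.$$
Since $W^j$ has zero diagonal, Wick's formula gives
$$-2w(\xi'\circ u^0,u^0)_j=T[x]+2\sum_{i,i'}W^j_{ii'}(\Theta_{ii}+\Theta_{ii'})\hat x_i\hat x_{i'}.$$
The last sum has zero trace, so it is $\prec(M/N)\sigma/\sqrt\theta$ by Lemma 2 and (15). By (12), $\|\Theta(\hat z^1\circ\hat z^2)\|_\infty\prec\varepsilon$. The same two results then give $T[x]-\mathbb ET[x]\prec\varepsilon\sigma/\sqrt\theta$.

For the mean, $\|\Theta(v_m\circ v_m)\|_\infty\le\mu/N$. Thus (14) gives
$$\mathbb ET[x]\lesssim\frac1{\theta N}\sum_m\|b_4^{jm}\|\lesssim\frac{\sqrt{M/N}}\theta.$$
By (4), we obtain $\|w(u,u)-w^0\|_\infty\lesssim\sqrt\beta/\theta$.

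We also have $\|A_a(u^0)\|\lesssim\sqrt N$ and $\|A_a(u)-A_a(u^0)\|\lesssim\varepsilon\sqrt N$. Together with (16) and (4), these prove the first claim. The second follows from Lemma 4, the bound $\gamma\ge1/(2\theta)$, and Wedin's perturbation theorem. ∎

Replacing $\tilde c$ by $-\tilde c$ negates both outputs of the algorithm, so assume $\|\tilde c-c^*\|\lesssim\sqrt\beta$.

**Recovery of the support.**

**Lemma 6.** *With probability at least $1-N^{-11}$,*
$$\|D_xVf\|\lesssim\|f\|+\|f\|_1/\sqrt S\quad\text{for all }f,\tag{17}$$
*and, for every $d\ge1$, any $d$ rows of $A(u^0)$ form a matrix of norm $\lesssim\sqrt{M+d/\theta}$.*

*Proof.* Draw $n=\lceil8S\rceil$ rows of $\sqrt{N/n}\,V$ independently and uniformly. If $n\ge C\mu k\log^4N$, their restricted isometry constant of order $k$ is at most $1/2$, with probability $1-N^{-\log^3N}$ [20, Th. 12.31].

Realize $\Omega$ as the first $|\Omega|$ distinct nodes in an infinite sequence of uniform draws. Except with probability $2e^{-S/C}$, we have $|\Omega|\le2S$ and the first $n$ draws contain $2S$ distinct nodes, hence contain $\Omega$. Then $\|D_xVf\|\le C\kappa\|f\|$ for $k$-sparse $f$, where $k$ is chosen with $S\lesssim k$. Splitting a general $f$ into groups of $k$ entries of decreasing magnitude proves (17).

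Now fix magnitudes satisfying (17), leaving the signs of $x$ random. Put $f_c=\sqrt M\sum_kc_k\,g\circ1_{I_k}$. For $\|z\|,\|c\|\le1$, the quantity $z^TA(u^0)c=\langle x,V(f_c\circ\hat z)\rangle$ is a Rademacher sum. Since $\|f_c\circ\hat z\|_1\le\|f_c\|\le\sqrt{2N}$, its coefficient vector has norm
$$\lesssim\sqrt M\|c\|_\infty+\theta^{-1/2}.\tag{18}$$
A supremum of Rademacher sums with coefficient norms at most $b$ exceeds its mean by $tb$ with probability at most $Ce^{-t^2/C}$ [22, Ch. 4]. We apply this twice.

First fix $z$, and take the supremum over $\|c\|\le1$ with $\|c\|_\infty\le d^{-1/2}$. Its mean is at most $\mathbb E\|A(u^0)^Tz\|\lesssim\sigma$, by (17) applied to each band. The $d$-sparse unit vectors have a $1/2$-net, built support by support, of size at most $(5N)^d$. A union bound and (18) give the bound $\lesssim\sqrt{M+d/\theta}$ for all of them.

Next fix $c$ with $t\le d$ nonzero entries, each equal to $\pm t^{-1/2}$, and take the supremum over $d$-sparse unit $z$. Its mean is at most $\sqrt d\,\mathbb E\|H_{f_c}x\|_\infty\lesssim\sqrt{d/\theta}$, because the rows of $H_{f_c}$ have norm at most $\sqrt{2\mu}$. A union bound over the at most $(2N)^t$ such vectors again gives $\lesssim\sqrt{M+d/\theta}$. Decomposing into level sets and using (9) extends this to all $d$-sparse $c$ with $\|c\|\le1$.

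Every unit $c$ is the sum of its $d$ largest entries and a vector with entries at most $d^{-1/2}$. A union bound over $d$ and $t$ finishes the proof. ∎

**Lemma 7.** *Step 3 returns $\tilde s=s$.*

*Proof.* Write $A=A(u)$ and $A^0=A(u^0)$. By Lemma 3, $\|A\|\lesssim\sqrt N$ and $\|A-A^0\|\lesssim\varepsilon\sqrt N$. The rows of these two matrices have norms $\lesssim\sigma$ and $\lesssim\varepsilon\sigma$, respectively.

Let $\bar c_k=\frac{\sqrt M}N\sum_{i\in I_k}g_i$, so that $\bar c=N^{-1}\sum_{j,a}b_a^{jj}$. By (13), $\|\bar c-c^*\|\lesssim\sqrt\beta$ and $\|f_{\bar c}-\mathbf 1\|_1\lesssim\beta N$. Also $\|f_{\bar c}\|_\infty\le2$ and $A^0\bar c=H_{f_{\bar c}}x$. Hence (5) and (4) give
$$\|\sqrt\theta A\bar c-\sqrt\theta x\|_\infty\lesssim\sqrt\beta.\tag{19}$$

Put $\nu=\mathbb E|x_j|\in[\sqrt\theta/\kappa,\sqrt\theta]$. The $k$th entry of $N^{-1}(A^0)^Ts$ is $\frac{\sqrt M}Ns^TH_{g\circ1_{I_k}}x$, with mean $\nu\bar c_k$. By (5), its diagonal part fluctuates by $\prec(NM)^{-1/2}\le\sqrt{\theta\Gamma/N}$. Given the magnitudes, its off-diagonal part is a Rademacher chaos of degree two, with coefficient norm at most
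$$\frac{\sqrt M}N\|\Pi_\Omega V_{I_k}\|_F\|D_xV_{I_k}\|\prec\sqrt{\theta\Gamma/N}.$$
Hypercontractivity bounds the chaos by the same quantity. Summing squares over $k$ and adding the effect of $A-A^0$ gives $\|N^{-1}A^Ts-\nu\bar c\|\lesssim\varepsilon\sqrt\theta$. By (19) and (4),
$$\|N^{-1}AA^Ts-\nu x\|_\infty\lesssim\sqrt\beta.\tag{20}$$

The nonzero entries of $\sqrt\theta x$ and $\nu x$ have magnitude at least $\kappa^{-2}$. So if a vector $a$ is entrywise within $1/(4\kappa^2)$ of either one, $q(a+a')$ differs from $s$ in at most $16\kappa^4\|a'\|^2$ places.

Let $d_t$ count the errors in $s^{(t)}$. By (19), $d_0\lesssim\theta N\|\tilde c-\bar c\|^2\lesssim\beta S$. By (20) and Lemma 6,
$$d_{t+1}\lesssim N^{-1}\|A^T(s^{(t)}-s)\|^2\lesssim N^{-1}(M+d_t/\theta+\varepsilon^2N)\,d_t\lesssim(\beta+d_t/S)\,d_t.$$
By induction $d_{t+1}\le d_t/2$, so the last iterate has no errors. ∎

**Optimality conditions.**

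**Lemma 8.** *When $\tilde s=s$, the unique solution of (2) is $x/\|x\|_1$.*

*Proof.* Let $z\neq0$ be supported on $\Omega$ with $s^Tz=0$. Put $X=\mathcal L(x/\|x\|_1)$ and $Y=\mathcal L(z)$. Mirsky's inequality bounds $\|X+Y\|_*$ below by the $\ell_1$ distance between the singular values of $X$ and $Y$. By Proposition 1,
$$\|X+Y\|_*\ge\|X\|_*+\|Y\|_*-2\sqrt L\,\|Y\|_F.$$
It therefore suffices to show $\|Y\|_*>2\sqrt L\|Y\|_F$. Scale so that $\|z\|^2=N$. Then $\|Y\|_F^2\le\|D_{\hat z}\Phi\|_F^2=M$.

*The Frobenius norm is large.* The matrix $G=\frac NM(\Phi\Phi^T)\circ(\Phi\Phi^T)$ is positive semidefinite and doubly stochastic, with diagonal entries $M/N$. Thus $\Xi=(G-\mathbf 1\mathbf 1^T/N)^{1/2}$ is defined, and (8) applies to $\Xi^2$.

Every $f$ in the range of $\Xi$ has zero sum and lies in the range of $G$. The rows $\phi_i$ of $\Phi$ have equal norms, so $f_i=\phi_i^TB\phi_i/\|\phi_i\|^2$ for some $B$. The weights $\omega_i$ cancel in this ratio. It is therefore a ratio of polynomials in $\lambda_i$ of degree at most $2M-2$, with positive denominator.

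Each level set $E=\{i:\pm f_i>t\}$ is thus a union of at most $M$ intervals, and
$$\Big|\sum_{i\in E}(V_{ji}V_{mi}-\delta_{jm}/N)\Big|\le\min(\beta,\mu|E|/N)\le\sqrt{\beta\mu|E|/N}.$$
Integrating over $t$ and using (9) shows that $n_{jm}=\Xi(v_j\circ v_m)$ satisfies $\|n_{jm}\|^2\lesssim\beta/N$.

Given the magnitudes of $x$, consider the Rademacher series
$$Z=\Xi D_{\hat x}V^T\Pi_\Omega=\sum_mx_m\Xi D_{v_m}V^T\Pi_\Omega.$$
One variance is $\prec\varepsilon^2$ by (8). The other is $\|\sum_mx_m^2\sum_{j\in\Omega}n_{jm}n_{jm}^T\|$. We have $\sum_jn_{jm}n_{jm}^T=\Xi D_{v_m}^2\Xi\preceq(\mu/N)I$ and $1_\Omega(j)\le\kappa^2\theta x_j^2$. So (6) bounds each inner sum by $\prec(\theta+\beta)/N$. Hence $\|Z\|\prec\sqrt\beta$.

The cosine of the angle between $s$ and $x$ is at least $1/\kappa$, so $\langle x,z\rangle^2\le(1-\kappa^{-2})\|x\|^2N$. The formula for $P$ in Lemma 3 gives
$$\|PD_{\hat z}\Phi\|_F^2\le(1+2\|\Delta\|)\|\Phi^TD_{\hat x\circ\hat z}\Phi\|_F^2=(1+2\|\Delta\|)\frac MN\Big(\frac{\langle x,z\rangle^2}N+\|Zz\|^2\Big).$$
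By (7), this is at most $M(1-1/(2\kappa^2))$. Therefore $\|Y\|_F^2\ge M/(2\kappa^2)$.

*The nuclear norm is large.* Let $F=\{i:|\hat z_i|>\beta^{-1/4}\}$, so that $|F|\le\sqrt\beta N$. Applying (17) to vectors supported on $F$ gives
$$\|\hat z_F\|^2\le N\|\Pi_\Omega V_F\|^2\lesssim N(\theta+|F|/N)\lesssim\sqrt\beta N.$$
Split $Y=Y_1+Y_2$ according to the entries of $\hat z$ off and on $F$. Then $\|Y_1\|\le\beta^{-1/4}$ and $\|Y_2\|_F\lesssim\beta^{1/4}\sqrt M$. Consequently
$$\frac M{2\kappa^2}\le\langle Y,Y_1\rangle+\langle Y,Y_2\rangle\le\beta^{-1/4}\|Y\|_*+\frac M{4\kappa^2}.$$
It follows that $\|Y\|_*\ge\beta^{1/4}M/(4\kappa^2)>2\sqrt\beta M\ge2\sqrt L\,\|Y\|_F$. ∎

Lemmas 7 and 8 give $\tilde x=x/\|x\|_1$. Since $R^TD_{\hat x}^2R=I+\Delta$ is invertible, $\hat x$ has at least $M-L+1\ge L$ nonzero entries. The linear system in Step 4 therefore has the unique solution $\tilde h=\|x\|_1h$. This proves Theorem 1. ∎
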